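# Economic Model Predictive Control of Hybrid Dynamical Systems: The Prediction Horizon Sets a Price on Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model predictive control (MPC) of hybrid dynamical systems is studied for costs of arbitrary sign. A hybrid prediction horizon is a set of pairs of flow time and jump count. It is shown that the shape of this set decides what the closed loop optimizes, however long the horizon is. The plants considered have compact constraints, mutually reachable states, and local controllability in state and flow time along nearly optimal solutions. Optimal operation is assumed to involve jumps, and optimal predictions are assumed to exist. Without terminal constraints, hybrid MPC is asymptotically optimal for all choices of optimization times if and only if a static problem in three variables, determined by the shape, is solved by an optimal operating point. This equivalence holds for all but at most three values of an additive constant in the flow cost. It needs no periodicity, uniqueness, or strict dissipativity. If the shape is smooth with a single slope at the operating points it selects, and the plant is controllable along them, the closed loop minimizes a cost in which each jump carries an explicit price. No fixed terminal constraint or bounded terminal cost removes this price. When the optimal average cost is nonzero, one of the two horizons proposed for hybrid MPC is never asymptotically optimal, and the other has a sharp threshold on its aspect ratio.

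## I. Introduction

### A. Background and Motivation

Economic model predictive control (MPC) computes a feedback by repeatedly minimizing, over a finite horizon, the cost that the user actually pays. Its basic guarantee is that the long-run average cost of the closed loop is optimal, or nearly so. When the plant is best operated at a steady state, this guarantee is available with terminal conditions [4] and, for long horizons, without them [5]–[7]. With terminal conditions, it extends to periodic and more general regimes [8], [9]. Without them, it can fail for periodic regimes in discrete time [10]. The remedies are to apply several steps of each prediction [10] or to discount the cost [11], [12]. In all of these works, the horizon is a number.

The situation is different for a hybrid plant

$$
\mathcal H:\quad\begin{cases}\dot x=f(x,u)&(x,u)\in C\\ x^+=g(x,u)&(x,u)\in D.\end{cases}\tag{1}
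$$

Its solutions have two clocks, the flow time $t$ and the number of jumps $j$ [2]. Sanfelice and Altın [1], building on [3], formulate MPC for (1) by taking the horizon to be a staircase in the $(t,j)$ plane. The optimizer chooses the point of the staircase at which the prediction ends. They prove asymptotic stability under a control Lyapunov function condition on the terminal cost. They also name economic MPC, turnpike properties, and the removal of terminal ingredients as open directions [1, Sec. I-A]. Other recent work on MPC for hybrid plants concerns the numerical solution of the optimization problem [13], [14].

A set-valued horizon raises a new question. If running the plant is costly, the optimizer gains by reaching the horizon early, and jumping more often may be a way to do so. Does this incentive fade as the horizon grows? If not, which horizons are free of it, and what does the closed loop optimize under the others?

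### B. Contributions

We answer these questions for the algorithm of [1], with no discounting. Throughout, the constraints are compact, states are mutually reachable, and optimal predictions exist. Let $\rho$ be the optimal cost per unit of flow time, assumed finite. The local controllability conditions mentioned below are stated in Section IV, together with a rank test for them.

1. *Characterization of optimal horizons* (Theorem 1 and Corollary 1). Suppose that optimal operation involves jumps and that the plant is locally controllable along it. For horizons of any given shape and no terminal constraint, we give a necessary and sufficient condition for asymptotic optimality. At most three values of an additive constant in $L_C$ are excluded. The optimal regime may be nonunique or aperiodic.
2. *The two horizons of* [1] (Corollary 2). Under the same assumptions and for $\rho\ne0$, the diagonal horizon is never asymptotically optimal. The rectangular horizon has an explicit threshold on its aspect ratio.
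3. *The price of a jump* (Theorem 2). Consider a smooth shape with a single slope at the operating points it selects, and a plant that is locally controllable along them. The closed loop is then optimal for a jump cost shifted by an explicit constant. This holds for all optimization times, terminal sets, and bounded terminal costs.
4. *A rate and stability* (Theorems 3 and 4). Under local controllability, a rectangular horizon with flow time $\bar T$ and enough room for jumps loses $O(\bar T^{-1/2})$ in average cost. With strict dissipativity, cheap connections near the selected regime, and a bounded control horizon, that regime is practically asymptotically stable.

For a thermostat, the loss caused by the diagonal horizon can be arbitrarily large.

Several ideas come from earlier work. The storage function is the available storage of Willems [15]; its existence under reachability follows [16], [17]. Operating points and prices are analogues of Mather's minimal average action and its conjugate [18]. Spreading a time shift over a long, nearly minimizing curve is a device from the large-time theory of Hamilton–Jacobi equations [19], [20]. Inserting a lap of an optimal orbit is used in [10], and the practical Lyapunov argument follows [5], [6]. The main new tool is Lemma 6, which bounds the value function for an arbitrary staircase and yields both directions of Theorem 1. To our knowledge, the dependence of closed-loop performance on the shape of a hybrid horizon has not been studied before.

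### C. Organization of the Paper

Sections II and III recall hybrid plants and hybrid MPC. Section IV states the assumptions, and Section V studies the optimal control problem. The main results are in Section VI. Section VII contains examples, and Section VIII lists what remains open.

## II. Background on Hybrid Control Systems

We use the Euclidean norm for states and the 1-norm for hybrid times. The distance from $x$ to a set $\mathcal A$ is $|x|_{\mathcal A}$, and $\operatorname{osc}$ denotes supremum minus infimum. A class-$\mathcal K$ function is continuous, strictly increasing, and zero at zero.

A solution pair $(x,u)$ to (1) is defined on a hybrid time domain, that is, a union of sets $[s_j,s_{j+1}]\times\{j\}$ with $0=s_0\le s_1\le\cdots$. On each interval, $x$ is absolutely continuous, $u$ is measurable, and the first line of (1) holds almost everywhere. The second line holds at each jump [1, Sec. II].

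The sets $C$ and $D$ are compact, $\mathcal X$ is the projection of $C\cup D$ onto the state space, and $g(D)\subset\mathcal X$. The flow cost $L_C$ and the jump cost $L_D$ are bounded Borel functions of any sign.

A *path* $\varphi$ is a solution pair with compact domain. Its terminal time is $\tau(\varphi)=(T(\varphi),J(\varphi))$, and its *length* is $|\varphi|=T(\varphi)+J(\varphi)$. Its running cost is

$$
c(\varphi)=\sum_{j=0}^{J}\int_{s_j}^{s_{j+1}}L_C(x(t,j),u(t,j))\,dt+\sum_{j=0}^{J-1}L_D(x(s_{j+1},j),u(s_{j+1},j)).
$$

A *piece* of a path is its restriction between two hybrid times. Input values at isolated instants of flow are immaterial, so pieces and concatenations of paths are paths. A *cycle* is a path of positive length that ends at its initial state.

For $m>0$, every path can be cut into consecutive pieces with lengths in $[m,m+1)$, followed by a remainder shorter than $m$. We call these pieces *$m$-blocks*. There are at least $\lfloor|\varphi|/(m+1)\rfloor$ of them.

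**Example 1 (Thermostat).** Consider a normalized version of the thermostat in [1, Sec. VII]. The temperature satisfies $|z|\le\bar z<1$, and the mode is $q\in\{-1,1\}$. The input $u=0$ allows the flow $\dot z=-z+q$, and $u=1$ triggers the jump $q^+=-q$. With $w=qz$, the dynamics are $\dot w=1-w$ and $w^+=-w$. The costs are $L_C=a+z^2$ and $L_D=b$, where $a\ge0$ and $b>0$. △

## III. Hybrid MPC: Key Elements and Algorithm

### A. Hybrid Prediction Horizon

As in [1, Sec. III-B], a *horizon* is a set

$$
\mathcal T=\bigcup_{j=0}^{\bar J}[t_{j+1},t_j]\times\{j\},\qquad t_0\ge t_1\ge\cdots\ge t_{\bar J+1}=0,\quad t_0>0.\tag{2}
$$

The differences $t_j-t_{j+1}$ are its *steps*. Let $\Omega=\{(t,j):j\le\bar J,\ t\le t_j\}$.

A hybrid time domain that leaves $\Omega$ meets $\mathcal T$ at its last point $(t,j)$ in $\Omega$. Indeed, if $t<t_{j+1}$, then both a jump and a short flow from $(t,j)$ would stay in $\Omega$.

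**Definition 1 (Shape).** A *shape* is a continuous, positively homogeneous function $\gamma:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ that is nondecreasing in each argument and positive away from the origin. Horizons $\mathcal T_N$ *have shape* $\gamma$ if

$$
\sup_{\tau\in\mathcal T_N}|\gamma(\tau)/N-1|\to0\qquad\text{as }N\to\infty .
$$

They are *generated by* $\gamma$ if $\bar J=\max\{j:\gamma(0,j)\le N\}$ and $t_j=\max\{t:\gamma(t,j)\le N\}$ for $j\le\bar J$.

Generated horizons satisfy $\gamma(T,J)\le N\le\gamma(T,J+1)$ on $\mathcal T_N$, so they have shape $\gamma$. The two horizons proposed in [1] are generated by

$$
\gamma(T,J)=\max\{T/\delta,J\}\qquad\text{and}\qquad\gamma(T,J)=T+J.\tag{3}
$$

We call them *rectangular* and *diagonal*, respectively.

### B. Constrained Optimal Control Problem

Fix a nonempty terminal set $X\subset\mathcal X$ and a bounded terminal cost $V:X\to\mathbb R$, both independent of $N$. The choice $X=\mathcal X$, $V=0$ means that there are no terminal ingredients.

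**Problem 1.** Given $x\in\mathcal X$, minimize $c(\varphi)+V(y)$ over paths $\varphi$ from $x$ with terminal time in $\mathcal T$ and terminal state $y\in X$.

The value is $\mathcal J^*(x)$, and a minimizer is called a *plan*. We assume that a plan exists whenever the problem is feasible; see [21] for sufficient conditions.

### C. Receding Horizon Implementation

The algorithm applies an initial piece of a plan, solves Problem 1 from the state reached, and repeats. A *closed-loop solution* is any resulting concatenation in which the applied pieces have positive lengths with infinite sum. As in [1], the optimization times are otherwise arbitrary. Distances between them are measured by length.

We write $c(t,j)$ for the running cost of a closed-loop solution up to $(t,j)$. All limits in $N$ are uniform over initial states and plans.

## IV. Main Assumptions

### A. Reachability and Prices

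The *normalized vector* of a path of positive length is $(\tau(\varphi),c(\varphi))/|\varphi|$. Let $\mathcal O\subset\mathbb R^3$ be the set of limits of normalized vectors along sequences with $|\varphi|\to\infty$. Its elements $(T,J,c)$ are the *operating points*. Define

$$
\rho=\sup\{p: c\ge pT\text{ on }\mathcal O\}.
$$

**Assumption 1.** There is $R$ such that each state in $\mathcal X$ can be steered to each other state by a path of length at most $R$, called a *link*. Some path has positive length, and $\rho$ is finite.

Finiteness of $\rho$ is automatic if $L_D\ge0$ and some path flows. Assumption 1 is in force from now on.

**Definition 2 (Price).** A vector $\pi=(p_C,p_D)$ is a *price* if $\min_{\mathcal O}(c-\pi\cdot\tau)=0$, where $\tau=(T,J)$. The set of minimizers is $\mathcal O_\pi$.

By compactness, $(\rho,0)$ is a price. The elements of $\mathcal O_*:=\mathcal O_{(\rho,0)}$ are the *optimal* operating points.

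**Lemma 1.**

(a) The set $\mathcal O$ is compact and convex, and it is the closure of the normalized vectors of cycles. A linear function of $(T,J,c)$ that is nonnegative on $\mathcal O$ is bounded below on the set of all paths.

(b) For each price $\pi$ there is a bounded function $S$ such that every path $\varphi$ from $x$ to $y$ satisfies

$$
e(\varphi):=c(\varphi)-\pi\cdot\tau(\varphi)+S(x)-S(y)\ge0.\tag{4}
$$

(c) For any such $S$ there is $K$ such that $e\le K$ on links, and from every state there are arbitrarily long paths with $e\le K$.

*Proof.* Repeating a cycle shows that its normalized vector lies in $\mathcal O$. Every path can be closed by a link, which changes $(\tau,c)$ by a bounded amount. This gives the closure statement and the lower bound. Repeating two cycles in a prescribed proportion, with a link between them, gives convexity.

For (b), let $S(x)$ be the supremum of $\pi\cdot\tau-c$ over paths from $x$. It is nonnegative and, by (a), bounded. Concatenation gives (4).

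For (c), paths whose normalized vectors approach $\mathcal O_\pi$ have $e=o(|\varphi|)$. Hence, for every $m$, some $m$-block has $e\le1$. Precede that block by a link. ∎

By (a), $\rho$ is the best achievable long-run cost per unit of flow time. We call $S$ a *storage function* and $e$ the *excess*. The excess is nonnegative and additive under concatenation.

For an integer $m\ge1$, a path is *$m$-efficient* if it has a piece of length at least $m$ and excess at most $1/m$. Counting blocks gives

$$
|\varphi|\ge m+1\ \text{ and }\ \varphi\text{ not $m$-efficient}\quad\Longrightarrow\quad e(\varphi)\ge\frac{|\varphi|}{2m(m+1)}.\tag{5}
$$

**Definition 3 (Asymptotic Optimality).** Hybrid MPC with horizons $\mathcal T_N$ *attains the price* $\pi$ if there are $K'$ and $\varepsilon_N\to0$ such that, for large $N$, every closed-loop solution satisfies

$$
|c(t,j)-p_Ct-p_Dj|\le K'+\varepsilon_Nt,\qquad j\le K'(1+t)\tag{6}
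$$

throughout its domain. It is *asymptotically optimal* if it attains $(\rho,0)$.

The second inequality in (6) excludes Zeno behavior.

### B. Local Controllability

Fix $r_0,B>0$ and a set $\Sigma\subset\mathcal X$. Let $\psi$ be a path from $x$ to $y$.

- It is *retimable* if there is $h\in\mathbb R$ such that, for each $|s|\le r_0$, some path from $x$ to $y$ has terminal time $\tau(\psi)+(s,0)$ and cost at most $c(\psi)+hs+Bs^2$.
- It is *steerable* if $y\in\Sigma$ and, for each $y'\in\Sigma$ with $|y'-y|\le r_0$, some path from $x$ to $y'$ has terminal time $\tau(\psi)$ and cost at most $c(\psi)+B|y'-y|$.

**Assumption 2 (at a price $\pi$).** There are $r_0,B,\ell,\eta>0$ such that every path with $|\varphi|\ge\ell$ and $c(\varphi)-\pi\cdot\tau(\varphi)\le\eta|\varphi|$ has a retimable piece.

**Assumption 3.** Every optimal operating point has $J>0$. Assumption 2 holds at $(\rho,0)$ with pieces that are also steerable, for a common set $\Sigma$.

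Since $S$ is bounded, we enlarge $\ell$ so that every path with length at least $\ell$ and excess at most $1$ has such a piece. Under Assumption 3, we may also suppose that every such path has a jump, since otherwise $\mathcal O_*$ would contain a point with $J=0$.

A retimable piece has flow time at least $r_0$. A path therefore has at most $T(\varphi)/r_0+e(\varphi)$ many $\ell$-blocks. Hence there is $\kappa$ such that

$$
|\varphi|\le\kappa\,\big(T(\varphi)+e(\varphi)+1\big)\quad\text{for all paths }\varphi.\tag{7}
$$

In particular, $T\ge1/\kappa$ on $\mathcal O_\pi$.

These assumptions follow from controllability of a linearization. Suppose that $\Sigma$ is compact and is identified with a subset of $\mathbb R^d$ by a bi-Lipschitz map. Suppose also that the plant has the following *return map*.

- Each $(\xi,v)$ in a compact set $\mathcal U\subset\Sigma\times\mathbb R^{d_v}$ determines a path with one jump from $\xi$ to $F(\xi,v)\in\Sigma$, with flow time $\theta(\xi,v)$ and cost $l(\xi,v)$. We call this path a *return*.
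- The maps $F,\theta,l$ are $C^2$ near $\mathcal U$.
- Every path is a concatenation of returns, apart from two end pieces of uniformly bounded length.

A sequence of $k$ returns is *regular* if it remains admissible under small changes of $\xi_0\in\Sigma$ and $v_0,\dots,v_{k-1}$, and the derivative of $(\xi_k,\sum_i\theta(\xi_i,v_i))$ with respect to $(v_0,\dots,v_{k-1})$ has rank $d+1$.

**Proposition 1 (Rank Test).** Let $\pi$ be a price. Suppose that every infinite sequence of returns with bounded partial sums of $l-p_C\theta-p_D$ contains a regular finite sequence of consecutive returns. Then Assumption 2 holds at $\pi$ with pieces that are also steerable.

The proof is in the Appendix.

**Example 2 (Thermostat, revisited).** Flowing until $w=\bar z$, jumping, and repeating visits every state, so Assumption 1 holds. Plans exist for $X=\mathcal X$ and $V=0$, since the jump times range over a compact set.

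For $\zeta\in(0,\bar z)$, define

$$
H(\zeta)=2\int_0^\zeta\frac{\zeta^2-v^2}{1-v^2}\,dv=2\zeta-2(1-\zeta^2)\operatorname{artanh}\zeta,\qquad
\pi_\zeta=\big(a+\zeta^2,\ b-H(\zeta)\big).
$$

Let $S$ depend only on $w$, with $S'(w)=-(\zeta^2-w^2)_+/(1-w)$, where $(\cdot)_+$ is the positive part. The excess for $\pi_\zeta$ accrues at rate $(w^2-\zeta^2)_+$ during flows. A jump from $w$ adds

$$
2\int_w^{1}\frac{(\zeta^2-v^2)_+}{1-v^2}\,dv\ge0 .
$$

Both contributions vanish on the cycle that switches at $w=\zeta$, so $\pi_\zeta$ is a price.

At a point of $\mathcal O_{\pi_\zeta}$, the function $\zeta'\mapsto c-\pi_{\zeta'}\cdot\tau$ has a minimum at $\zeta$. Differentiating gives $T/J=2\operatorname{artanh}\zeta$. Thus $\mathcal O_{\pi_\zeta}$ is a single point.

Let $\mathcal A_\zeta=\{|z|\le\zeta\}$. Consider a path of length at least $3$ that starts at distance $d_0>0$ from $\mathcal A_\zeta$. During its first $d_0/4$ units of flow time, it stays at least $d_0/2$ away from $\mathcal A_\zeta$. If it flows for less time than that, it has two jumps, one of them from $w<-\zeta$. Hence

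$$
e\ge\min\{d_0^3/16,\ 2H(\zeta)\}.\tag{8}
$$

Take $\Sigma=\mathcal X$, and let $v$ be the value of $w$ at the next jump. Along an infinite sequence of returns with finite excess, (8) and the jump excess force $v_i\to\zeta$. Two consecutive returns with $v_0,v_1$ near $\zeta$ and initial $w$ near $-\zeta$ are regular. Indeed, the terminal state is determined by $v_1$, and the flow time has derivative $2/(1-v_0^2)$ in $v_0$. So Assumption 2 holds at every $\pi_\zeta$.

From now on let $b=H(\zeta_*)$ with $\zeta_*\in(0,\bar z)$. Then $\rho=a+\zeta_*^2$, and Assumption 3 holds. △

## V. Properties of the Optimal Control Problem

### A. Changing the Terminal Time of a Path

The first two lemmas show that both clocks can be adjusted almost for free along an efficient path.

**Lemma 2.** Suppose that Assumption 2 holds at $\pi$. For each $\varepsilon,Q>0$ there is $m$ with the following property. The flow time of an $m$-efficient path can be changed by any $\sigma\in[-Q,Q]$, keeping its end states and its number of jumps, while its excess increases by at most $\varepsilon|\sigma|$.

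*Proof.* Let $\psi$ be a retimable piece with $e(\psi)\le\vartheta$, and let $\psi_s$ be its retimed version. For $|s|\le r\le r_0$,

$$
0\le e(\psi_s)\le e(\psi)+(h-p_C)s+Bs^2 .
$$

Taking $s=\pm r$ gives $|h-p_C|\le\vartheta/r+Br$. Therefore

$$
e(\psi_s)\le e(\psi)+(\vartheta/r+2Br)|s|\qquad\text{for }|s|\le r.\tag{9}
$$

Choose $r=\min\{r_0,\varepsilon/(3B)\}$, $k=\lceil Q/r\rceil$, and $m\ge\max\{k(\ell+1),3/(\varepsilon r)\}$. An $m$-efficient path has $k$ nonoverlapping $\ell$-blocks with excess at most $1/m$. Each has a retimable piece. Apply (9) to each of these pieces with $s=\sigma/k$ and $\vartheta=1/m$. ∎

**Lemma 3.** Suppose that Assumption 3 holds, and let $\pi=(\rho,0)$. For each $\varepsilon>0$ and integer $k\ge1$ there is $m$ with the following property. At least $k$ jumps can be added to an $m$-efficient path, and alternatively at least $k$ can be removed from it. In either case the end states are kept, the terminal time changes by at most $m$, and the excess increases by at most $\varepsilon$.

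*Proof.* Take $r\in(0,r_0]$ with $(B+1)r\le\varepsilon/2$. Cover the bounded set $\{(y,S(y)):y\in\Sigma\}$ by $n$ sets of diameter at most $r$. Let

$$
m\ge\max\{2/\varepsilon,\ (n(k+1)+1)(\ell+1)\}.
$$

An $m$-efficient path has $n(k+1)+1$ consecutive $\ell$-blocks with total length at most $m$ and total excess at most $1/m$. Number them from zero. Choose a steerable piece in each block whose number is a multiple of $k+1$.

Two of these $n+1$ pieces, $\psi$ and a later one $\psi'$, end at states $y$ and $y'$ in the same set of the cover. Let $\chi$ be the piece of the path from $y$ to $y'$. It contains $k$ full blocks, hence at least $k$ jumps, and it ends with $\psi'$.

To remove jumps, steer $\psi$ to $y'$ and omit $\chi$. The excess increases by at most $(B+1)r$.

To add jumps, steer $\psi'$ to $y$. This turns $\chi$ into a cycle at $y$ with excess at most $1/m+(B+1)r\le\varepsilon$. Insert this cycle into the original path. ∎

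**Lemma 4.** Suppose that Assumption 2 holds at $\pi$. If $\pi'$ is a price and $\mathcal O_\pi\cap\mathcal O_{\pi'}$ contains a point with $J>0$, then $\pi'=\pi$.

*Proof.* Let $e$ and $e'$ be the two excesses. Paths whose normalized vectors approach the common point have $e+e'=o(|\varphi|)$. They therefore contain arbitrarily long pieces with $e+e'\to0$.

Change the flow time of these pieces by $\sigma=\pm1$ using Lemma 2. Then $e$ still tends to zero, while $e'-e$ changes by exactly $(p_C-p_C')\sigma$. Since $e'\ge0$ for both signs of $\sigma$, we get $p_C'=p_C$. At the common point, $(p_D-p_D')J=0$ follows. ∎

### B. The Operating Points Selected by a Shape

To a shape $\gamma$ we associate the static problem

$$
\lambda=\min_{(T,J,c)\in\mathcal O}\frac{c}{\gamma(T,J)}.\tag{10}
$$

Its set of minimizers is $\mathcal O_\gamma$. If $\rho=0$, then $\lambda=0$ and $\mathcal O_\gamma=\mathcal O_*$.

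**Lemma 5.** Let the horizons $\mathcal T_N$ have shape $\gamma$.

(a) From each state there is a path with terminal time in $\mathcal T_N$ and cost at most $\lambda N+o(N)$.

(b) Along any sequence of paths with these two properties, the normalized vectors approach $\mathcal O_\gamma$.

(c) If $\gamma$ is differentiable at $\tau_0$ and $(\tau_0,c_0)\in\mathcal O_\gamma$, then $\pi=\lambda\nabla\gamma(\tau_0)$ is a price and $(\tau_0,c_0)\in\mathcal O_\pi$.

*Proof.* Given $\varepsilon>0$, Lemma 1 provides a cycle with $c/\gamma(\tau)\le\lambda+\varepsilon$. Link to it and repeat it until $\mathcal T_N$ is met. The cost is at most $(\lambda+\varepsilon)N+o(N)$, which proves (a).

In (b), the lengths are of order $N$. Every limit point lies in $\mathcal O$ and satisfies $c/\gamma(\tau)\le\lambda$.

For (c), the function $c-\lambda\gamma(\tau)$ is nonnegative on the convex set $\mathcal O$ and vanishes at $(\tau_0,c_0)$. Differentiate it along the segment toward any $(\tau,c)\in\mathcal O$. Since $\nabla\gamma(\tau_0)\cdot\tau_0=\gamma(\tau_0)$ by homogeneity, this gives $c-\pi\cdot\tau\ge0$, with equality at $(\tau_0,c_0)$. ∎

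### C. Upper Bounds on the Value Function

Given a price and a storage function, let $Y=\mathcal J^*+S$ and $W=V+S$. By (4),

$$
Y(x)=\inf\{e(\varphi)+\pi\cdot\tau(\varphi)+W(y)\},\tag{11}
$$

where the infimum is over feasible paths $\varphi$ from $x$, and $y$ is the terminal state.

We seek a similar bound from a path $\psi$, from $x$ to $y\in X$, that narrowly misses a point $\tau\in\mathcal T$:

$$
Y(x)\le e(\psi)+\pi\cdot\tau+W(y)+\varepsilon|\tau(\psi)-\tau|.\tag{12}
$$

The next lemma requires no regularity of the horizon.

**Lemma 6.** Suppose that Assumption 3 holds, $X=\mathcal X$, and $\pi=(\rho,0)$ with $\rho\neq0$. For each $\varepsilon,M>0$ there is $m$ such that (12) holds for every horizon $\mathcal T$, every $\tau\in\mathcal T$, and every $m$-efficient $\psi$ with $|\tau(\psi)-\tau|\le M$.

For $\rho=0$, the same is true for horizons whose steps are at most a given $\Delta$, with $m$ depending on $\Delta$.

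*Proof.* Write $\tau=(T,J)$. If $J(\psi)=J$, use Lemma 2 to make the flow time equal to $T$, and apply (11). Otherwise $|\tau(\psi)-\tau|\ge1$, so an error of $\varepsilon$ is allowed.

Take $m_1$ from Lemma 3 for $\varepsilon/2$ and $k=\lceil M\rceil$. Set

$$
Q=\frac{K+\operatorname{osc}W}{|\rho|}\quad\text{if }\rho\ne0,\qquad Q=(M+m_1)\Delta\quad\text{if }\rho=0 .
$$

Take $m_2$ from Lemma 2 so that changes of flow time up to $M+m_1+Q$ increase the excess by at most $\varepsilon/2$. Let $m=m_1+m_2+1$. Then $\psi$ has two nonoverlapping pieces that are $m_1$-efficient and $m_2$-efficient.

Use the first piece to change the number of jumps to $J'$, where $|J'-J|\le M+m_1$ and

$$
J'\ge J\ \text{ if }\rho>0,\qquad J'\le J\ \text{ if }\rho\le0 .
$$

Then use the second piece to set the flow time. For every $T'\in[T-Q,T+Q]$, this gives a path $\psi_{T'}$ from $x$ to $y$ with terminal time $(T',J')$ and excess at most $e(\psi)+\varepsilon$.

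*Case $\rho>0$.* If $(T-Q,J')\in\Omega$, let $T'=\min\{T,t_{J'}\}$. Since $t_{J'+1}\le t_{J+1}\le T$, we have $(T',J')\in\mathcal T$. Also $T-Q\le T'\le T$, so (11) applied to $\psi_{T'}$ gives (12).

If $(T-Q,J')\notin\Omega$, truncate $\psi_{T-Q}$ where it meets $\mathcal T$. Truncation does not increase the excess, and the resulting flow time is at most $T-Q$. The terminal value of $W$ increases by at most $\operatorname{osc}W\le\rho Q$. Again (11) gives (12).

*Case $\rho\le0$.* Let $T'=\max\{T,t_{J'+1}\}$. Since $t_{J'}\ge t_J\ge T$, we have $(T',J')\in\mathcal T$. If $T'\le T+Q$, apply (11) to $\psi_{T'}$ and use $\rho T'\le\rho T$. This always occurs when $\rho=0$, because $t_{J'+1}\le t_{J+1}+(J-J')\Delta$.

Otherwise $\rho<0$ and $(T+Q,J')\in\Omega$. Extend $\psi_{T+Q}$ by a path of excess at most $K$ until $\mathcal T$ is met, using Lemma 1(c). The flow time is at least $T+Q$. The gain $|\rho|Q$ covers $K+\operatorname{osc}W$, and (12) follows. ∎

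For smooth shapes, (12) holds at the price selected by the shape. Define

$$
Z=\{\tau/\gamma(\tau):(\tau,c)\in\mathcal O_\gamma\}.
$$

We distinguish two settings.

- **(H1)** Assumption 3 holds, $X=\mathcal X$, the horizons have shape $\gamma$, and $\mathcal O_\gamma\subset\mathcal O_*$. Either $\rho\neq0$ or the steps are bounded uniformly in $N$. Here $\pi=(\rho,0)$.
- **(H2)** The horizons are generated by $\gamma$. Near $Z$, $\gamma$ agrees with a $C^1$ function whose gradient on $Z$ is a constant $\nu=(\nu_C,\nu_D)$ with $\nu_C>0$. Assumption 2 holds at $\pi=\lambda\nu$. The set $X$ is arbitrary.

In (H2), Lemma 5(c) shows that $\pi$ is a price. In both settings, $\mathcal O_\gamma\subset\mathcal O_\pi$.

**Lemma 7.** Suppose that (H2) holds. For each $\varepsilon,M>0$ there is $m$ with the following property. If $\tau_N\in\mathcal T_N$ and $\tau_N/N$ approaches $Z$, then, for large $N$, (12) holds with $\tau=\tau_N$ for every $m$-efficient $\psi$ that ends in $X$ and satisfies $|\tau(\psi)-\tau_N|\le M$.

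*Proof.* Write $\tau_N=(T,J)$ and $\omega=\nu_D/\nu_C$. By (7), $T\to\infty$. On any box of fixed size around $(T,J)$, homogeneity gives

$$
\gamma(t,j)=\gamma(T,J)+\nu_C(t-T)+\nu_D(j-J)+o(1).
$$

Since $\gamma(T,J)\le N\le\gamma(T,J+1)$, the definition of $t_j$ yields

$$
t_j=t_J-\omega(j-J)+o(1)\qquad\text{for }j\ge0,\ |j-J|\le M+1 .
$$

Let $J'=J(\psi)$. If $J'=J$, use Lemma 2 to make the flow time equal to $T$.

If $J'\ne J$, there is $T'=T-\omega(J'-J)+o(1)$ with $(T',J')\in\mathcal T_N$. Since $\pi=p_C(1,\omega)$, we have $\pi\cdot(T',J')=\pi\cdot\tau_N+o(1)$. Use Lemma 2 with $Q=(1+\omega)M+1$ to make the flow time equal to $T'$, at an excess of at most $\varepsilon/2$. In both cases (11) gives (12). ∎

### D. Decreasing Properties of the Value Function

**Proposition 2.** Suppose that (H1) or (H2) holds. For each $\varepsilon,M>0$ and all large $N$, Problem 1 is feasible on $\mathcal X$ and the following hold.

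(a) Let $\varphi$ be a plan from $x$. Let $\psi$ be obtained from it by replacing a piece of length at most $M$ with a path of length at most $M$. The terminal state is kept, but the initial state may change to $x'$. Then

$$
Y(x')-Y(x)\le e(\psi)-e(\varphi)+\varepsilon|\tau(\psi)-\tau(\varphi)|.\tag{13}
$$

(b) We have $\operatorname{osc}Y\le K+1$, and every piece of a plan of length at most $M$ has excess at most $K+1$.

Moreover, there is $\varepsilon_N\to0$ such that every initial piece $\chi$ of a plan, from $x$ to $x'$, satisfies

$$
Y(x')-Y(x)\le-e(\chi)+\varepsilon_N|\chi|.\tag{14}
$$

Consequently, hybrid MPC attains the price $\pi$.

*Proof.* Under (H1), Lemma 5(a) gives feasibility and $\mathcal J^*\le\lambda N+o(N)$.

Under (H2), take the paths of Lemma 5(a). By Lemma 5(b), the inclusion $\mathcal O_\gamma\subset\mathcal O_\pi$, and (5), they are $m$-efficient for any fixed $m$ and large $N$. Append a link to $X$ and apply Lemma 7. This gives the same two conclusions.

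In both settings, Lemma 5(b) now applies to plans. Their terminal times divided by $N$ approach $Z$, and $e(\varphi)=o(|\varphi|)$. By (5), for any fixed $m$ and large $N$, every plan is $(2m+\lceil M\rceil+2)$-efficient. The path $\psi$ in (a) is then $m$-efficient. Apply Lemma 6 or Lemma 7 with $\tau=\tau(\varphi)$, and subtract the equality $Y(x)=e(\varphi)+\pi\cdot\tau(\varphi)+W(y)$. This proves (13).

For (b), apply (a) with $M+R$ in place of $M$ and with $\varepsilon=1/(M+R)$. Placing a link in front of a plan bounds $\operatorname{osc}Y$. Replacing a piece by a link between its end states bounds the excess of that piece.

To prove (14), fix $\varepsilon>0$ and take $M\ge2$ with $3(K+1)/(M-1)\le\varepsilon$. If $|\chi|\le M$, apply (13) with $\psi$ equal to the rest of the plan. If $|\chi|>M$, cut $\chi$ into $(M-1)$-blocks and a remainder. By (b),

$$
Y(x')-Y(x)+e(\chi)\le(K+1)\Big(\frac{|\chi|}{M-1}+2\Big)\le\varepsilon|\chi| .
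$$

Since $\varepsilon$ is arbitrary, (14) follows.

Finally, sum (14) along a closed-loop solution up to $(t,j)$. Its excess lies between $0$ and $K+1+\varepsilon_N(t+j)$. Once $\kappa\varepsilon_N\le1/2$, (7) gives $t+j\le2\kappa(t+K+2)$. As $S$ is bounded, (6) follows after rescaling $\varepsilon_N$. ∎

## VI. Asymptotic Optimality and Stability

### A. Characterization of Optimal Horizons

**Theorem 1.** Suppose that Assumptions 1 and 3 hold, $X=\mathcal X$, and the horizons $\mathcal T_N$ have shape $\gamma$.

(a) If $\rho\ne0$ and $\mathcal O_\gamma\subset\mathcal O_*$, then hybrid MPC is asymptotically optimal. It is also asymptotically optimal if $\rho=0$ and the steps of the horizons are uniformly bounded.

(b) If $\mathcal O_\gamma\cap\mathcal O_*=\varnothing$, then there are $m$, $\varepsilon_0>0$, and $K'$ such that, for all large $N$, every closed-loop solution whose optimization times are at least $m+1$ apart satisfies

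$$
c(t,j)\ge\rho t+\varepsilon_0(t+j)-K'.\tag{15}
$$

In particular, hybrid MPC is not asymptotically optimal.

*Proof.* Item (a) is Proposition 2 under (H1).

For (b), note that $\rho\ne0$, and take $\pi=(\rho,0)$. By Lemma 5 and compactness, there is $\varepsilon_1>0$ such that all plans satisfy $e(\varphi)\ge\varepsilon_1|\varphi|$ for large $N$. Choose $M\geq2$ with $(K+1)/(M-1)\le\varepsilon_1/2$. Take $m$ from Lemma 6 for the bound $M+R$ and $\varepsilon=1/(M+R)$.

We claim that, for large $N$, no plan is $m$-efficient. Suppose that a plan $\varphi$ is, and fix a piece of it with length at least $m$ and excess at most $1/m$. Take any other piece $\chi$ that does not overlap it and has length at most $M$. Replacing $\chi$ by a link gives an $m$-efficient path with the same end states. Apply (12) to this path with $\tau=\tau(\varphi)$. Since $\varphi$ attains the infimum in (11), we obtain $e(\chi)\le K+1$.

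Cutting the two parts of $\varphi$ outside the fixed piece into $(M-1)$-blocks and remainders gives

$$
e(\varphi)\le1+(K+1)\Big(\frac{|\varphi|}{M-1}+2\Big)<\varepsilon_1|\varphi|
$$

for large $N$. This contradiction proves the claim.

By (5), every piece of a plan with length at least $m+1$ has excess at least $\varepsilon_0$ times its length, where $\varepsilon_0=1/(2m(m+1))$. Summing over the applied pieces gives (15). The last piece before $(t,j)$ may be shorter, but it changes the bound only by a constant. ∎

The two cases of Theorem 1 omit ties in (10). Ties are exceptional.

**Corollary 1.** In the setting of Theorem 1, add a constant to $L_C$. For all but at most three values of this constant, the following are equivalent:

1. hybrid MPC is asymptotically optimal;
2. some optimal operating point solves (10).

*Proof.* The constant shifts $\rho$ and preserves the assumptions. It does not change the function $E=c-\rho T\ge0$ of the operating point. Problem (10) minimizes $G_\rho=(E+\rho T)/\gamma$.

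Let $I$ be the set of $r\in\mathbb R$ for which $G_r$ has a minimizer with $E=0$. This set is closed and contains $0$. If $r\in I$ and $0\le\theta<1$, then

$$
G_{\theta r}=\theta G_r+(1-\theta)E/\gamma ,
$$

and the two terms have a common minimizer. Hence every minimizer of $G_{\theta r}$ has $E=0$.

It follows that $I$ is an interval. Theorem 1(a) applies at its nonzero interior points, and Theorem 1(b) applies outside it. Only $0$ and the endpoints of $I$ remain. ∎

**Corollary 2.** Suppose that Assumptions 1 and 3 hold, $X=\mathcal X$, and $\rho\ne0$.

(a) With the diagonal horizon, hybrid MPC is not asymptotically optimal.

(b) With the rectangular horizon, it is asymptotically optimal if $\delta<\delta^*$ and is not if $\delta>\delta^*$, where

$$
\delta^*=\frac1\rho\,\min_{\mathcal O,\ J>0}\frac cJ\quad\text{if }\rho>0,\qquad\quad\delta^*=\max_{\mathcal O_*}\frac TJ\quad\text{if }\rho<0 .
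$$

*Proof.* We first observe that $\mathcal O_\gamma\cap\mathcal O_*$ has no point at which $\gamma$ is differentiable with $\partial_J\gamma>0$. At such a point, Lemmas 5(c) and 4 would give $\lambda\nabla\gamma=(\rho,0)$. This forces $\lambda=0$ and hence $\rho=0$. Item (a) follows from this observation and Theorem 1(b).

Let $\rho>0$. Then $c>0$ on $\mathcal O$, since $T>0$ on $\mathcal O_*$. Therefore $c/\gamma=\min\{\delta c/T,\ c/J\}$ and $\lambda=\rho\min\{\delta,\delta^*\}$. If $\delta<\delta^*$, every minimizer has $c=\rho T$. If $\delta>\delta^*$, every minimizer has $J>T/\delta$, so by the observation it is not in $\mathcal O_*$.

Let $\rho<0$. Then $c/\gamma\ge\rho T/\gamma\ge\rho\delta$, with equality throughout exactly on the points of $\mathcal O_*$ with $J\le T/\delta$. Such points exist if $\delta<\delta^*$. If $\delta>\delta^*$, all of $\mathcal O_*$ has $J>T/\delta$, and the observation applies.

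Theorem 1 completes the proof in each case. ∎

**Remark 1 (On Additive Constants).** With a single clock and a fixed horizon, adding a constant to the stage cost has no effect. Here it can decide whether MPC is optimal. If the costs are nonnegative and vanish along a solution with unbounded flow time, as is typical in stabilization, then $\rho=0$ and every shape selects $\mathcal O_*$. If $\rho$ is known, subtracting it from $L_C$ makes the diagonal horizon asymptotically optimal, by Theorem 1(a).

### B. The Price of a Jump

For smooth shapes we can identify what the closed loop does when it is not optimal.

**Theorem 2.** Suppose that Assumption 1 and (H2) hold. For every nonempty terminal set $X$ and every bounded terminal cost $V$, hybrid MPC attains the price $\lambda\nu$. In other words, it is asymptotically optimal for the costs

$$
L_C\qquad\text{and}\qquad L_D-\lambda\nu_D .
$$

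Suppose in addition that $J>0$ on $\mathcal O_*$. Then it is asymptotically optimal for the true costs if and only if $\rho\,\nu_D=0$. If $\rho\,\nu_D\ne0$, there are $\varepsilon_0>0$ and $K'$ such that (15) holds for all large $N$ and all closed-loop solutions, whatever their optimization times.

*Proof.* Proposition 2 shows that $\pi=\lambda\nu$ is attained. Since $T>0$ on $\mathcal O_\pi$, the optimal average cost for the modified jump cost is $p_C$. This proves the first claim. It also shows that $\pi=(\rho,0)$ whenever $p_D=0$. In particular, $\lambda=0$ if and only if $\rho=0$. Hence $p_D=0$ if and only if $\rho\nu_D=0$, and in that case MPC is asymptotically optimal.

If $p_D\ne0$, Lemma 4 gives $\mathcal O_\pi\cap\mathcal O_*=\varnothing$. So, for some $\varepsilon_0>0$,

$$
(c-\rho T)+(c-\pi\cdot\tau)\ge2\varepsilon_0(T+J)\qquad\text{on }\mathcal O .
$$

By Lemma 1(a), this inequality holds for all paths up to an additive constant. Subtracting the upper bound in (6) gives (15) once $\varepsilon_N\le\varepsilon_0$. ∎

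A slanted horizon thus subsidizes jumps when $\lambda>0$ and taxes them when $\lambda<0$. The amount does not depend on $N$.

### C. A Horizon That Needs No Knowledge of the Optimum

**Theorem 3.** Suppose that Assumption 1 holds, Assumption 2 holds at $(\rho,0)$, and $X=\mathcal X$. Consider the horizon

$$
\mathcal T=\{(T,J):\max\{T/\bar T,\ J/\bar J\}=1\}.
$$

There are $\kappa'$ and $K'$ such that, for large $\bar T$ and all integers $\bar J\ge\kappa'\bar T$, every closed-loop solution satisfies

$$
c(t,j)\le\big(\rho+K'\bar T^{-1/2}\big)t+K',\qquad j\le K'(1+t).
$$

*Proof.* Let $K_1=K+\operatorname{osc}W$ and $\kappa'=\kappa(2+|\rho|)$. By (7), for large $\bar T$, a path with flow time at most $\bar T$ and excess at most $K_1+|\rho|\bar T$ has fewer than $\bar J$ jumps.

The paths of Lemma 1(c) therefore meet $\mathcal T$ at flow time $\bar T$. This gives $Y\le K+\rho\bar T+\sup W$. By (11), a plan has excess at most $K_1+|\rho|\bar T$, so it also ends at flow time $\bar T$ with fewer than $\bar J$ jumps. Using (11) again, plans have excess at most $K_1$, and $\operatorname{osc}Y\le K_1$.

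Let $k=\lfloor\bar T/(4(\ell+1))\rfloor$ and $r=\bar T^{-1/2}$. Let $\chi$ be an initial piece of a plan, from $x$ to $x'$, with flow time $\sigma$.

If $\sigma\le kr$, the rest of the plan has at least $2k$ many $\ell$-blocks. Among them, $k$ have excess at most $K_1/k$. Lengthen a retimable piece of each by $\sigma/k$. The resulting path has flow time $\bar T$ and is feasible from $x'$. By (9),

$$
Y(x')-Y(x)+e(\chi)\le\Big(\frac{K_1}{kr}+2Br\Big)\sigma .
$$

If $\sigma>kr$, the left side is at most $2K_1\le2K_1\sigma/(kr)$.

In both cases the bound is $O(\bar T^{-1/2})\sigma$. Sum it along the closed-loop solution and use (7). ∎

In particular, any choice with $\bar T\to\infty$ and $\bar J/\bar T\to\infty$ works for all such plants.

### D. Practical Asymptotic Stability

**Assumption 4 (at a price $\pi$).** There are a nonempty closed set $\mathcal A\subset\mathcal X$, a bounded storage function, $\ell_0>0$, and a class-$\mathcal K$ function $\alpha$ such that:

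(i) every path from $x$ of length at least $\ell_0$ has excess at least $\alpha(|x|_{\mathcal A})$;

(ii) for each $\varepsilon>0$ there are $r,M>0$ such that each state within $r$ of $\mathcal A$ can be steered to each other such state by a path of length at most $M$ and excess at most $\varepsilon$.

Item (i) is a form of strict dissipativity. With Proposition 2(b), it gives a turnpike property. For any fixed $M$ and large $N$, in each piece of a plan of length at most $M$, at most $(K+1)/\alpha(r)$ of the $\ell_0$-blocks start farther than $r$ from $\mathcal A$.

**Theorem 4.** Suppose that Assumption 1 holds, that (H1) or (H2) holds, and that Assumption 4 holds at the corresponding price. For each $\varepsilon,M_c>0$ there are $r,s_0>0$ with the following property for all large $N$. Every closed-loop solution whose optimization times are at most $M_c$ apart satisfies $|x(t,j)|_{\mathcal A}\le\varepsilon$

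- for all $t+j\ge s_0$, and
- for all $(t,j)$ in its domain if $|x(0,0)|_{\mathcal A}\le r$.

*Proof.* Let $U=Y-\inf Y$ and $\vartheta=\alpha(\varepsilon)/4$. Applying (14) to the first $\ell_0$-block of a plan gives, for large $N$,

$$
\alpha(|x|_{\mathcal A})-\vartheta\le U(x)\le K+1.\tag{16}
$$

Take $r$ from Assumption 4(ii) for the excess $\vartheta/3$. Choose a state with $U\le\vartheta/3$. By the turnpike property, its plan comes within $r$ of $\mathcal A$ within a length that is independent of $N$. Given $x'$ with $|x'|_{\mathcal A}\le r$, replace the plan up to that point by the path from $x'$ given by Assumption 4(ii). Then (13) gives, for large $N$,

$$
|x'|_{\mathcal A}\le r\quad\Longrightarrow\quad U(x')\le\vartheta.\tag{17}
$$

Select optimization times, starting from $(0,0)$, whose gaps lie in $[\ell_0,\ell_0+M_c]$. Let $x_i$ be the states at these times. Take $N$ so large that

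$$
\varepsilon':=\varepsilon_N(\ell_0+M_c)\le\min\{\vartheta,\alpha(r)/2\}.
$$

Summing (14) gives $U(x_{i+1})\le U(x_i)-\alpha(|x_i|_{\mathcal A})+\varepsilon'$. It also gives $U\le U(x_i)+\varepsilon'$ at all intermediate times.

If $U(x_i)>\vartheta$, then $|x_i|_{\mathcal A}>r$ by (17), so $U$ drops by at least $\alpha(r)/2$. If $U(x_i)\le\vartheta$, then $U(x_{i+1})\le2\vartheta$. Thus the sequence $x_i$ enters $\{U\le2\vartheta\}$ within $1+2(K+1)/\alpha(r)$ steps and stays there. It starts there if $|x(0,0)|_{\mathcal A}\le r$.

From then on $U\le3\vartheta$ at all times, and (16) gives $|x|_{\mathcal A}\le\varepsilon$. ∎

## VII. Examples

**Example 3 (Thermostat, revisited).** Assumption 4 holds at each $\pi_\zeta$ with $\mathcal A=\mathcal A_\zeta$. Item (i) follows from (8). For (ii), switching at $w=\zeta+r$ visits all states within $r$ of $\mathcal A_\zeta$ in bounded length, with excess $O(r^2)$.

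Consider the diagonal horizon with $a<b$. Then $\nu=(1,1)$, and the selected price is $\pi_\zeta$, where $\zeta\in(0,\zeta_*)$ solves

$$
a+\zeta^2=b-H(\zeta).
$$

By Theorem 4, the closed loop practically stabilizes the band $|z|\le\zeta$, which is narrower than the optimal band. By Theorem 2, since $\mathcal O_{\pi_\zeta}$ is a single point, its long-run average cost tends to

$$
(a+\zeta^2)\Big(1+\frac1{2\operatorname{artanh}\zeta}\Big)\qquad\text{as }N\to\infty.
$$

This value tends to infinity as $a\uparrow b$, while $\rho$ stays bounded. For $\zeta_*=1/2$, so that $b=1-\frac34\ln3\approx0.176$, the formulas give the following values.

| $a$ | Optimal average cost | Limit with diagonal horizon |
|---|---|---|
| $0$ | $0.250$ | $0.285$ |
| $0.15$ | $0.400$ | $0.750$ |

For $a>b$, integer $N$, and no terminal ingredients, every plan consists of jumps only. The closed loop then never flows.

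For the rectangular horizon, $\min c/J=b$, so $\delta^*=b/\rho$. With $a=0.15$ this is about $0.44$, whereas the optimal cycle switches every $\ln3\approx1.10$ units of time. Thus, allowing twice as many jumps as the optimal cycle uses is not enough. △

**Example 4 (Bouncing Ball).** Consider the ball of [1] with unit gravity, restitution $1/2$, and takeoff speeds constrained to $[1,2]$. Let $\xi$ and $v$ be the speeds before and after an impact. The nonnegative input $u=v-\xi/2$ can produce any $v\in[1,2]$, so states are mutually reachable. The return map is $F(\xi,v)=v$, with $\theta=2\xi$.

Let $L_C=a$, $L_D=(v-G(\xi))^2$, and $V=0$, where $G:[1,2]\to(1,2)$ is any $C^2$ map. Plans exist by compactness. We have $\rho=a$, and every orbit of $G$ is optimal. Optimal operation can therefore be nonunique and chaotic.

Bounded partial sums of $L_D$ force $v_i-G(\xi_i)\to0$, so the speeds are eventually interior. Two consecutive interior speeds form a regular sequence, since $(v_0,v_1)\mapsto(v_1,2\xi_0+2v_0)$ has rank two. Hence Assumption 3 holds.

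By Theorem 1 and Corollary 2, the diagonal horizon is asymptotically optimal exactly when $a=0$. The horizon of Theorem 3 works for every $a$. △

**Example 5 (Retiming Cannot Be Dropped).** We adapt [10, Ex. 4]. A timer runs from $0$ to $1$ and then forces a jump that resets it. At the jump, the input changes a mode. The transitions $1\to2$, $2\to1$, and $1\to1$ cost $-1$, $1$, and $1/2$, respectively. Let $L_C=1$ and $V=0$.

Then $\rho=1$. All operating points have $T=J$, so $\mathcal O_\gamma=\mathcal O_*$ for every shape. Pieces that end just after a jump are trivially steerable, with $\Sigma$ the two post-jump states. No piece is retimable.

Take the rectangular horizon with $\delta=1/2$ and $N=4i+1$. From mode $1$ with the timer at zero, every feasible path has $2i$ jumps. The optimal ones use $1\to1$ exactly once, and one of them uses it first. Optimizing again after each jump can therefore keep the plant in mode $1$ forever, at average cost $3/2$. △

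## VIII. Conclusion

For mutually reachable hybrid plants that are locally controllable in state and flow time, and whose optimal operation involves jumps, the static problem (10) decides whether long-horizon hybrid MPC is optimal. For smooth shapes satisfying (H2), the slope of the horizon acts as a price on jumps that terminal conditions do not remove.

Several cases are not settled. Theorem 1 does not cover ties in (10), or $\rho=0$ with unbounded steps. Its negative part requires a fixed minimum spacing of the optimization times, which Theorem 2 removes only under (H2). Plants driven by a rigid timer, such as sample-and-hold systems, violate Assumption 2, and Example 5 shows that they need a different theory. We do not know whether the rate in Theorem 3 is sharp. All results are nominal, and robustness to errors in the jump times remains open.

## Appendix: Proof of Proposition 1

Fix a regular sequence. Apply the implicit function theorem to $d+1$ of the input coordinates, treating $\xi_0$ and the remaining coordinates as parameters. For all nearby sequences, the terminal state and the total flow time can be prescribed freely near their values by a $C^2$ choice of inputs, with uniform bounds. The cost is then a $C^2$ function of the prescribed values. Hence all sequences in a neighborhood are retimable and steerable with common constants $r_0$ and $B$.

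Suppose that the conclusion fails with $r_0=\eta=1/i$ and $B=\ell=i$ for every $i$. Then there are paths $\varphi_i$ with $|\varphi_i|\to\infty$ and $e(\varphi_i)/|\varphi_i|\to0$ that have no piece that is retimable and steerable with these constants.

By (5), these paths contain sequences of returns of increasing length with excess at most $1$. Since $S$ is bounded, the partial sums of $l-p_C\theta-p_D$ along those sequences are uniformly bounded. By compactness of $\mathcal U$, a subsequence converges term by term to an infinite sequence of returns with bounded partial sums.

This limit contains a regular sequence. For large $i$ in the subsequence, $\varphi_i$ has a piece in the neighborhood constructed above, which is a contradiction. ∎
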